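\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{\huge A Short Analysis for KL-Regularized Contextual Bandits and RLHF by Exchanging Two Actions}
\author{Claude}
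\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reinforcement learning from human feedback (RLHF) usually penalizes the \emph{Kullback--Leibler} (KL) divergence from a reference policy. Zhao, Ye, Gu and Zhang proved that this penalty also makes learning faster. For bounded rewards, their two-stage algorithm finds an $\epsilon$-optimal policy from $O((\eta^2D^2+\eta/\epsilon)\log N)$ samples, where $1/\eta$ is the weight of the penalty, $D$ is a coverage coefficient and $N$ is a covering number. We prove this theorem in about one page, with explicit constants. The first-order decomposition behind the older $O(1/\epsilon^2)$ bounds turns out to be enough. Draw one action from the learned policy and one from the optimal policy: exchanging the two cancels the linear part of the error. The only other ingredients are one Chernoff bound and one change of measure. The proof takes no derivatives, introduces no interpolating policy, and never compares in-sample with population error. It also gives the companion theorem for preference feedback.
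\end{abstract}

\section{Introduction}

The KL-regularized contextual bandit is a standard model for the post-training of language models by \emph{Reinforcement Learning from Human Feedback} (RLHF) \citep{ouyang2022,xiong2024}. A prompt is a context and a response is an action. The learner maximizes the expected reward minus $1/\eta$ times the KL divergence from a reference policy $\pi_0$. Feedback arrives either as a rating of one response or as a comparison of two.

Early analyses of this model bound the suboptimality by an expression that is linear in the reward error, and need $O(1/\epsilon^2)$ samples \citep{xiong2024}. The main theorem of \citet{zhao2024} improves this to $O(\eta^2D^2+\eta/\epsilon)$, up to the reward scale and the metric entropy. Thus the rate is $1/\epsilon$, and the coverage coefficient $D$ enters only additively. Their proof replaces the linear bound by an exact formula, differentiates it in each reward coordinate, and applies the mean value theorem. Four more lemmas, built on the Freedman and Azuma--Hoeffding inequalities, control the estimators. This leads us to ask:
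\begin{center}
\emph{Can the sharp rate be read directly from the classical linear bound?}
\end{center}

In this paper we show that it can. The linear bound is the mean of an antisymmetric function of two actions. The two orders of a pair have nearly equal probabilities, so their contributions cancel to first order. What remains is a squared error, and a single inequality controls it under the policies of both stages.

\subsection{Our Contributions}

The algorithms and the rates are due to \citet{zhao2024}. So is the idea of using the first stage to make the sampling policy comparable to the optimal one. Our contribution is a simpler proof of their upper bounds. Their lower bounds are separate results, which we do not revisit.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:cb}, we prove their main theorem for the same algorithm, coverage condition, sample sizes and covering radius (Theorem~\ref{thm:cb}). The proof has two short lemmas. Beyond Markov's inequality, it uses only Hoeffding's lemma and the form of the optimal policy.
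\item The first lemma holds for errors of any size and sign. It therefore also gives a bound under local coverage (Corollary~\ref{cor:local}) and, in one line each, the key inequalities of later work on optimism and pessimism (Remark~\ref{rem:signs}).
\item In Section~\ref{sec:rlhf}, we prove their theorem for preference feedback (Theorem~\ref{thm:rlhf}). The only new computation is an exponential moment for a single comparison.
\end{itemize}

\subsection{Previous Understanding of the Fast Rate}

Earlier work reaches a squared reward error in three main ways. The first interpolates between the estimated and the true reward. This is the method of \citet{zhao2024}, followed by \citet{zhao2025}, \citet{wu2025}, \citet{qzhao2026} and \citet{wang2026}, and in integral form by \citet{hong2026}. It leaves an interpolating policy, which a further argument must remove.

The second writes the gap as a KL divergence and then as a log-moment generating function. The shortest version we know is Lemma~A.4 of \citet{liu2026}, proved for use in tabular Markov decision processes, which finishes with Bennett's second-order bound on the exponential. It could replace our Lemma~\ref{lem:swap} in the proof of Theorem~\ref{thm:cb}. However, its constant grows exponentially in $\eta$ times the oscillation of the error. Our lemma needs only $1-e^{-z}\le z$ and has constant one for every error. \citet[Appendix~F.2]{foster2025} also give a squared-error bound, for truncated softmax policies.

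The third uses the stability of the regularized maximizer. \citet{lee2026} work with strong convexity of the regularizer. \citet{hao2026} compare two Gibbs policies through $1-e^{-z}\le z$ when the error has one sign. Their step is close in spirit to ours, and passing to pairs of actions is what removes the sign condition. These later papers study other algorithms, and we know of no earlier proof of the two-stage theorem besides the original one.

\section{Additional Related Work}

\paragraph{Symmetrization in the Entropy Method} The exchange argument comes from concentration of measure. For a fixed context, Lemma~\ref{lem:swap} is a restatement of the one-variable symmetrized modified logarithmic Sobolev inequality
$\mathrm{Ent}(e^{\eta Z})\le\eta^2\,\E[e^{\eta Z}(Z-Z')_+^2]$, where $Z'$ is an independent copy of $Z$ \citep{ledoux1997,massart2000,blm2003}. Here $Z$ is the reward error of an action drawn from the optimal policy. We claim only its application to this problem, and we include the proof.

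\paragraph{Estimation from Adaptive Data} Lemmas~\ref{lem:ls} and~\ref{lem:mle} follow the exponential-moment method of \citet{zhang2006,zhang2023}. Bounds on the population error summed over the sampling policies are familiar in contextual bandits \citep{agarwal2012}, and \citet{wang2026} use one for finite classes in the KL-regularized setting. For the two-stage algorithm, one bound of this form does the work of all four estimation lemmas of \citet{zhao2024}.

\section{KL-Regularized Contextual Bandits}\label{sec:cb}

In this section, we recall the setting and the algorithm of \citet{zhao2024}, and then prove their guarantee.

\subsection{Problem Setup}

In round $i$, a context $x_i\sim d_0$ is drawn from $\cX$, independently of the history $\cH_{i-1}$. The learner draws $a_i\sim\mu_i(\cdot|x_i)$ from a policy $\mu_i$ determined by $\cH_{i-1}$. It observes $r_i\in[0,B]$ with $\E[r_i|\cH_{i-1},x_i,a_i]=R^*(x_i,a_i)$. We write sums over the action set $\cA$. If $\cA$ is uncountable, read policies as densities and sums as integrals with respect to $\pi_0(\cdot|x)$.

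For a function $h(x,a)$, let $\|h\|_\infty$ be the supremum of $|h|$ over the pairs with $\pi_0(a|x)>0$, and put
\[
\E_\pi h=\E_{x\sim d_0}\E_{a\sim\pi(\cdot|x)}h(x,a),\qquad
V_\pi(h)=\E_{x\sim d_0}\Var_{a\sim\pi(\cdot|x)}h(x,a)\le\E_\pi h^2 .
\]
These expectations are over a fresh pair $(x,a)$, even when $h$ and $\pi$ depend on the data. We write $z_+=\max\{z,0\}$.

\paragraph{Reward function class} The learner knows a class $\cR$ of functions $\cX\times\cA\to[0,B]$ that contains $R^*$. Let $N_\cR(\rho)$ be the least size of a $\rho$-cover of $\cR$ in $\|\cdot\|_\infty$. By clipping, we may take the members of the cover to have values in $[0,B]$.

\paragraph{Planning oracle} For $\eta>0$ and a bounded function $f$, define
\[
Q_f(\pi)=\E_\pi\Big[f-\frac1\eta\log\frac{\pi}{\pi_0}\Big],\qquad
\pi_f(a|x)\propto\pi_0(a|x)\,e^{\eta f(x,a)}.
\]
The oracle returns the Gibbs policy $\pi_f$, which maximizes $Q_f$ (Lemma~\ref{lem:gibbs}). The true objective is $Q=Q_{R^*}$, with maximizer $\pi^*=\pi_{R^*}$. A policy $\pi$ is $\epsilon$-optimal if $Q(\pi^*)-Q(\pi)\le\epsilon$.

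\paragraph{Coverage condition} The following coefficient turns an average error under $\pi_0$ into a uniform one.

\begin{definition}[Data Coverage, \citealt{zhao2024}]\label{def:cov}
$D$ is the least constant such that $\|f-g\|_\infty^2\le D^2\,\E_{\pi_0}(f-g)^2$ for all $f,g\in\cR$.
\end{definition}

\subsection{The Algorithm}

Algorithm~\ref{alg:tmps} samples first from $\pi_0$ and then from the Gibbs policy of a preliminary fit. The final fit uses all $T=m+n$ observations. As in the original, the minimizers are assumed to exist.

\begin{algorithm}[ht]
\caption{Two-stage Mixed-Policy Sampling \citep{zhao2024}}\label{alg:tmps}
\begin{algorithmic}[1]
\State Play $\mu_i=\pi_0$ in rounds $i=1,\dots,m$.
\State Fit $\hat f_m\in\argmin_{f\in\cR}\sum_{i\le m}(f(x_i,a_i)-r_i)^2$ and set $\pi_1=\pi_{\hat f_m}$.
\State Play $\mu_i=\pi_1$ in rounds $i=m+1,\dots,T$.
\State Fit $\hat f_T\in\argmin_{f\in\cR}\sum_{i\le T}(f(x_i,a_i)-r_i)^2$ and output $\hat\pi=\pi_{\hat f_T}$.
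\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\paragraph{Review of previous analysis} Let $f$ be bounded and $\Delta=f-R^*$. Since $Q(\pi)=Q_f(\pi)-\E_\pi\Delta$ and $Q_f(\pi^*)\le Q_f(\pi_f)$, we have
\begin{equation}\label{eq:linear}
Q(\pi^*)-Q(\pi_f)\le\E_{\pi_f}\Delta-\E_{\pi^*}\Delta .
\end{equation}
This is the classical linear bound. Estimating its two terms separately gives the rate $1/\epsilon^2$. We keep them together.

\paragraph{The result and its proof}

\begin{theorem}\label{thm:cb}
Let $D$ be as in Definition~\ref{def:cov}. For any $m,n\ge1$, $\rho\ge0$ and $\delta\in(0,1)$, put
\[
\beta=3B^2\log(2N_\cR(\rho)/\delta)+8BT\rho .
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:tmps} satisfies
\begin{equation}\label{eq:main}
Q(\pi^*)-Q(\hat\pi)\le\frac{\eta\beta}{n}\exp\Big(6\eta D\sqrt{\beta/m}\Big).
\end{equation}
In particular, for $\delta<1/5$ and $\epsilon>0$, this bound is $O(\epsilon)$ when
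\[
m=\Theta\big(\eta^2D^2B^2\log(2N_\cR(\epsilon_c)/\delta)\big),\qquad
n=\Theta\big(\eta\epsilon^{-1}B^2\log(N_\cR(\epsilon_c)/\delta)\big),
\]
and $\rho=\epsilon_c=\min\big\{\frac{\epsilon}{2(1+c_{m,n}^{-1})B},\frac1{8(1+c_{m,n})B\eta^2D^2}\big\}$, where $c_{m,n}=n/m$.
\end{theorem}

The second statement is the main theorem of \citet[Section~3.4]{zhao2024}, with failure probability $\delta$ in place of $5\delta$. The relation $c_{m,n}=n/m$ is the one fixed in their proof. The constant in $O(\epsilon)$ depends only on the constants in $\Theta(\cdot)$. For example, if $\cR$ is finite and $L=\log(2|\cR|/\delta)$, then \eqref{eq:main} with $\rho=0$ gives $\epsilon$-optimality whenever $m\ge108\eta^2D^2B^2L$ and $n\ge9\eta B^2L/\epsilon$.

\paragraph{Part I: Exchanging the two actions}

\begin{lemma}\label{lem:swap}
For every bounded $f$, with $\Delta=f-R^*$,
\[
Q(\pi^*)-Q(\pi_f)\le\eta\,\E_{x\sim d_0}\E_{a\sim\pi_f(\cdot|x)}\E_{a'\sim\pi^*(\cdot|x)}\big(\Delta(x,a)-\Delta(x,a')\big)_+^2 .
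\]
\end{lemma}

\begin{proof}
Fix $x$ and drop it from the notation. Let $p(a,a')=\pi_f(a)\pi^*(a')$ and $u(a,a')=\Delta(a)-\Delta(a')$, so that the right side of \eqref{eq:linear} is the average over $x$ of $\sum_{a,a'}pu$. Exchanging $a$ and $a'$ turns $u$ into $-u$. Since $\pi_f\propto\pi^*e^{\eta\Delta}$, it turns $p$ into $pe^{-\eta u}$. Grouping each pair with its reversal gives
\[
\sum_{a,a'}p\,u=\sum_{a,a':\,u>0}p\,u\,(1-e^{-\eta u})\le\eta\sum_{a,a'}p\,u_+^2 . \qedhere
\]
\end{proof}

\paragraph{Part II: Passing to the sampling policy} All that we need about the estimators is the following Chernoff bound, which is proved in Appendix~\ref{app:ls}.

\begin{lemma}\label{lem:ls}
With probability at least $1-\delta$, we have $\sum_{i\le t}\E_{\mu_i}(\hat f_t-R^*)^2\le\beta$ for both $t=m$ and $t=T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cb}]
Work on the event of Lemma~\ref{lem:ls}, and let $w=D\sqrt{\beta/m}$. The first $m$ terms of each sum, together with Definition~\ref{def:cov}, show that $\hat f_m$ and $\hat f_T$ are within $w$ of $R^*$ in $\|\cdot\|_\infty$. For any bounded $f$ and $g$,
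\[
\frac{\pi_f(a|x)}{\pi_g(a|x)}=\frac{e^{\eta(f-g)(x,a)}}{\E_{a'\sim\pi_g(\cdot|x)}e^{\eta(f-g)(x,a')}}\le e^{2\eta\|f-g\|_\infty}.
\]
Hence $\hat\pi\le e^{4\eta w}\pi_1$ and $\pi^*\le e^{2\eta w}\pi_1$. With $\Delta=\hat f_T-R^*$, Lemma~\ref{lem:swap} now gives
\begin{equation}\label{eq:onpolicy}
Q(\pi^*)-Q(\hat\pi)\le\eta e^{6\eta w}\,\E_{x\sim d_0}\E_{a,a'\sim\pi_1(\cdot|x)}\big(\Delta(x,a)-\Delta(x,a')\big)_+^2=\eta e^{6\eta w}\,V_{\pi_1}(\Delta),
\end{equation}
because $\E(Z-Z')_+^2=\Var Z$ for i.i.d.\ $Z,Z'$. The last $n$ terms of the sum for $t=T$ give $V_{\pi_1}(\Delta)\le\E_{\pi_1}\Delta^2\le\beta/n$. This proves \eqref{eq:main}.

For the second statement, let $L=\log(2N_\cR(\epsilon_c)/\delta)\le2\log(N_\cR(\epsilon_c)/\delta)$. The definition of $\epsilon_c$ gives $8BT\epsilon_c\le m/(\eta^2D^2)=O(B^2L)$, so $\beta=O(B^2L)$. The exponent in \eqref{eq:main} is then $O(1)$ by the choice of $m$, and $\eta\beta/n=O(\epsilon)$ by the choice of $n$.
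\end{proof}

\begin{remark}[Optimism and Pessimism]\label{rem:signs}
If $\Delta\ge0$, then $u_+\le\Delta(x,a)$, and Lemma~\ref{lem:swap} bounds the gap by $\eta\E_{\pi_f}\Delta^2$. This is the decomposition behind the logarithmic regret of \citet[Lemma~A.1]{zhao2025}. If $\Delta\le0$, then $u_+\le-\Delta(x,a')$, and the bound is $\eta\E_{\pi^*}\Delta^2$. This is the inequality behind the single-policy guarantee of \citet[Section~2.4]{qzhao2026}. Both papers obtain their inequality from the mean value theorem followed by a monotonicity argument.
\end{remark}

\subsection{Result under Local Coverage}

Lemma~\ref{lem:swap} does not need a uniformly small error, so it also applies when coverage is measured by density ratios.

\begin{definition}[Local KL-ball Coverage, \citealt{song2024}]\label{def:local}
$C$ is the least constant such that $\pi\le C\pi_0$ for every policy $\pi$ with $\E_{x\sim d_0}\KL(\pi(\cdot|x)\|\pi_0(\cdot|x))\le2\eta B$.
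\end{definition}

\begin{corollary}\label{cor:local}
With $\beta$ as in Theorem~\ref{thm:cb} and no condition on $D$, we have $Q(\pi^*)-Q(\hat\pi)\le4\eta C\beta/m$ with probability at least $1-\delta$.
\end{corollary}

Taking $\rho=\epsilon/(\eta CB)$ and $m=n=\Theta(\eta C\epsilon^{-1}B^2\log(2N_\cR(\rho)/\delta))$ gives an $O(\epsilon)$-optimal policy. This recovers the rate $\eta C/\epsilon$ of \citet[Section~3.5]{zhao2024}. Their corollary is printed with $B$ in place of $B^2$ and a covering radius of order $\epsilon/B$, and we do not claim those two choices.

\section{Reinforcement Learning from Preference Feedback}\label{sec:rlhf}

In this section, we run the same proof with comparisons in place of ratings.

\subsection{Problem Setup}

The class $\cR$ and the objective $Q$ are unchanged. In round $i$, the learner draws two independent actions $a_i,a_i'\sim\mu_i(\cdot|x_i)$ and observes a label $y_i\in\{-1,1\}$. Let $v_i(f)=f(x_i,a_i)-f(x_i,a_i')$ and $\sigma(z)=1/(1+e^{-z})$. In the model of \citet{bradley1952}, given $\cH_{i-1},x_i,a_i,a_i'$, the label equals $y$ with probability $\sigma(y\,v_i(R^*))$. The preference version of Algorithm~\ref{alg:tmps} replaces the two least squares fits by
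\[
\hat f_t\in\argmax_{f\in\cR}\sum_{i\le t}\log\sigma\big(y_i\,v_i(f)\big),\qquad t\in\{m,T\}.
\]
Comparisons cannot detect a shift of the reward that depends only on the context. Coverage is therefore measured up to such shifts, as it is in the original proof.

\begin{definition}[Data Coverage for Preferences, \citealt{zhao2024}]\label{def:cov2}
$D$ is a constant such that for all $f,g\in\cR$ there is a function $b:\cX\to\RR$ with $\|f-g-b\|_\infty^2\le D^2\,V_{\pi_0}(f-g)$.
\end{definition}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:rlhf}
Let $D$ be as in Definition~\ref{def:cov2}. For any $m,n\ge1$, $\rho\ge0$ and $\delta\in(0,1)$, the preference version of Algorithm~\ref{alg:tmps} satisfies \eqref{eq:main} with probability at least $1-\delta$, with $\beta$ replaced by
\[
\beta'=16e^B\log(2N_\cR(\rho)/\delta)+18e^BT\rho .
\]
In particular, for $\delta<1/6$ and $\epsilon>0$, the bound is $O(\epsilon)$ when
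\[
m=\Theta\big(\eta^2D^2e^B\log(N_\cR(\epsilon_c)/\delta)\big),\qquad
n=\Theta\big(\eta\epsilon^{-1}e^B\log(N_\cR(\epsilon_c)/\delta)\big),
\]
and $\rho=\epsilon_c=\min\big\{\frac{\epsilon}{2(1+c_{m,n}^{-1})e^B},\frac1{8(1+c_{m,n})e^B\eta^2D^2}\big\}$, where $c_{m,n}=n/m$.
\end{theorem}

The second statement is the upper bound of \citet[Section~4.2]{zhao2024}, with failure probability $\delta$ in place of $6\delta$. Lemma~\ref{lem:swap} involves only differences of rewards, so it applies as it stands. It remains to replace Lemma~\ref{lem:ls}, which we do in Appendix~\ref{app:rlhf}.

\section{Conclusions and Future Work}

We have derived the sharp sample complexity of two-stage sampling from the classical linear bound. Regularization gives the quadratic gain through one fact: exchanging the learned action with the optimal one multiplies their joint probability by $e^{-\eta u}$. The same argument covers ratings and comparisons. It would be interesting to find a similar exchange for trajectories with stochastic transitions, where the normalizing constants no longer cancel.

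\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2012)]{agarwal2012}
\textsc{Agarwal, A.}, \textsc{Dud\'ik, M.}, \textsc{Kale, S.}, \textsc{Langford, J.} and \textsc{Schapire, R.~E.} (2012).
Contextual bandit learning with predictable rewards. In \textit{Artificial Intelligence and Statistics}.

\bibitem[Boucheron et~al.(2003)]{blm2003}
\textsc{Boucheron, S.}, \textsc{Lugosi, G.} and \textsc{Massart, P.} (2003).
Concentration inequalities using the entropy method. \textit{Annals of Probability} \textbf{31} 1583--1614.

\bibitem[Bradley and Terry(1952)]{bradley1952}
\textsc{Bradley, R.~A.} and \textsc{Terry, M.~E.} (1952).
Rank analysis of incomplete block designs: I. The method of paired comparisons. \textit{Biometrika} \textbf{39} 324--345.

\bibitem[Foster et~al.(2025)]{foster2025}
\textsc{Foster, D.~J.}, \textsc{Mhammedi, Z.} and \textsc{Rohatgi, D.} (2025).
Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. \textit{arXiv:2503.07453}.

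\bibitem[Hao et~al.(2026)]{hao2026}
\textsc{Hao, Y.}, \textsc{Jiang, G.} and \textsc{Qiu, S.} (2026).
Fast rates for offline Q-learning with KL regularization. \textit{arXiv:2610.18839}.

\bibitem[Hoeffding(1963)]{hoeffding1963}
\textsc{Hoeffding, W.} (1963).
Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} \textbf{58} 13--30.

\bibitem[Hong et~al.(2026)]{hong2026}
\textsc{Hong, H.}, \textsc{Wang, Z.}, \textsc{Gu, Q.} and \textsc{Wang, H.} (2026).
Online KL-regularized reinforcement learning with function approximation under misspecification. \textit{arXiv:2606.06053}.

\bibitem[Ledoux(1997)]{ledoux1997}
\textsc{Ledoux, M.} (1997).
On Talagrand's deviation inequalities for product measures. \textit{ESAIM: Probability and Statistics} \textbf{1} 63--87.

\bibitem[Lee et~al.(2026)]{lee2026}
\textsc{Lee, J.}, \textsc{Hong, M.}, \textsc{Jun, K.-S.}, \textsc{Yun, C.} and \textsc{Yun, S.-Y.} (2026).
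Provably efficient regularized online RLHF with generalized bilinear preferences. \textit{arXiv:2602.23116}.

\bibitem[Liu(2026)]{liu2026}
\textsc{Liu, A.} (2026).
Sharp sample complexity of KL-regularized reinforcement learning. \textit{arXiv:2611.13480}.

\bibitem[Massart(2000)]{massart2000}
\textsc{Massart, P.} (2000).
About the constants in Talagrand's concentration inequalities for empirical processes. \textit{Annals of Probability} \textbf{28} 863--884.

\bibitem[Ouyang et~al.(2022)]{ouyang2022}
\textsc{Ouyang, L.}, \textsc{Wu, J.}, \textsc{Jiang, X.} \textsc{et~al.} (2022).
Training language models to follow instructions with human feedback. \textit{Advances in Neural Information Processing Systems} \textbf{35} 27730--27744.

\bibitem[Song et~al.(2024)]{song2024}
\textsc{Song, Y.}, \textsc{Swamy, G.}, \textsc{Singh, A.}, \textsc{Bagnell, D.} and \textsc{Sun, W.} (2024).
The importance of online data: Understanding preference fine-tuning via coverage. In \textit{ICML 2024 Workshop: Aligning Reinforcement Learning Experimentalists and Theorists}.

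\bibitem[Wang et~al.(2026)]{wang2026}
\textsc{Wang, Z.}, \textsc{Hong, H.} and \textsc{Wang, H.} (2026).
When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. \textit{arXiv:2609.13564}.

\bibitem[Wu et~al.(2025)]{wu2025}
\textsc{Wu, D.}, \textsc{Shi, C.}, \textsc{Yang, J.} and \textsc{Shen, C.} (2025).
Greedy sampling is provably efficient for RLHF. \textit{arXiv:2510.24700}.

\bibitem[Xiong et~al.(2024)]{xiong2024}
\textsc{Xiong, W.}, \textsc{Dong, H.}, \textsc{Ye, C.}, \textsc{Wang, Z.}, \textsc{Zhong, H.}, \textsc{Ji, H.}, \textsc{Jiang, N.} and \textsc{Zhang, T.} (2024).
Iterative preference learning from human feedback: Bridging theory and practice for RLHF under KL-constraint. In \textit{International Conference on Machine Learning}.

\bibitem[Zhang(2006)]{zhang2006}
\textsc{Zhang, T.} (2006).
From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \textit{Annals of Statistics} \textbf{34} 2180--2210.

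\bibitem[Zhang(2023)]{zhang2023}
\textsc{Zhang, T.} (2023).
\textit{Mathematical Analysis of Machine Learning Algorithms}. Cambridge University Press.

\bibitem[Zhao et~al.(2024)]{zhao2024}
\textsc{Zhao, H.}, \textsc{Ye, C.}, \textsc{Gu, Q.} and \textsc{Zhang, T.} (2024).
Sharp analysis for KL-regularized contextual bandits and RLHF. \textit{arXiv:2411.04625}.

\bibitem[Zhao et~al.(2025)]{zhao2025}
\textsc{Zhao, H.}, \textsc{Ye, C.}, \textsc{Xiong, W.}, \textsc{Gu, Q.} and \textsc{Zhang, T.} (2025).
Logarithmic regret for online KL-regularized reinforcement learning. In \textit{International Conference on Machine Learning}. \textit{arXiv:2502.07460}.

\bibitem[Zhao et~al.(2026)]{qzhao2026}
\textsc{Zhao, Q.}, \textsc{Ji, K.}, \textsc{Zhao, H.}, \textsc{Zhang, T.} and \textsc{Gu, Q.} (2026).
Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. In \textit{International Conference on Learning Representations}. \textit{arXiv:2502.06051}.

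\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:cb}}

\subsection{Proof of Lemma~\ref{lem:ls}}\label{app:ls}

\begin{proof}
Fix a function $f$ with values in $[0,B]$. Let $\Delta=f-R^*$, $\Delta_i=\Delta(x_i,a_i)$ and $\xi_i=r_i-R^*(x_i,a_i)$. Define
\[
\ell_i(f)=(f(x_i,a_i)-r_i)^2-\xi_i^2=\Delta_i^2-2\Delta_i\xi_i,\qquad
F_t(f)=\sum_{i\le t}\big(\E_{\mu_i}\Delta^2-3\ell_i(f)\big).
\]
Hoeffding's lemma (Lemma~\ref{lem:hoeffding}) with $\lambda=2\Delta_i/B^2$ gives
\[
\E\big[e^{-\ell_i(f)/B^2}\,\big|\,\cH_{i-1},x_i,a_i\big]\le e^{-\Delta_i^2/(2B^2)}\le1-\frac{\Delta_i^2}{3B^2},
\]
where the last step uses $e^{-z/2}\le1/(1+z/2)\le1-z/3$ for $z\in[0,1]$. Averaged over $(x_i,a_i)$, the right side is at most $\exp(-\E_{\mu_i}\Delta^2/(3B^2))$. Since $\mu_i$ is determined by $\cH_{i-1}$, conditioning one round at a time gives $\E\exp(F_t(f)/(3B^2))\le1$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $F_t(f)\le3B^2\log(2N_\cR(\rho)/\delta)$ for both values of $t$ and every $f$ in a smallest $\rho$-cover. Moving $f$ by at most $\rho$ changes each of $\E_{\mu_i}\Delta^2$ and $\ell_i(f)$ by at most $2B\rho$, and so changes $F_t(f)$ by at most $8BT\rho$. On this event, therefore, $F_t(f)\le\beta$ for every $f\in\cR$. Take $f=\hat f_t$, for which $\sum_{i\le t}\ell_i(f)\le0$ because $R^*\in\cR$.
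\end{proof}

\subsection{Proof of Corollary~\ref{cor:local}}

\begin{proof}
Every $f\in\cR$ has $\pi_f\le e^{\eta B}\pi_0$, so $\hat\pi$ and $\pi^*$ lie in the ball of Definition~\ref{def:local}. Let $\Delta=\hat f_T-R^*$. By Lemma~\ref{lem:swap} and $(z-z')^2\le2z^2+2z'^2$,
\[
Q(\pi^*)-Q(\hat\pi)\le2\eta\big(\E_{\hat\pi}\Delta^2+\E_{\pi^*}\Delta^2\big)\le4\eta C\,\E_{\pi_0}\Delta^2 .
\]
On the event of Lemma~\ref{lem:ls}, we have $\E_{\pi_0}\Delta^2\le\beta/m$.
\end{proof}

\section{Proofs from Section~\ref{sec:rlhf}}\label{app:rlhf}

We first prove the counterpart of Lemma~\ref{lem:ls}. As in \citet{zhang2006} and \citet{zhao2024}, the loss is half the log-likelihood ratio.

\begin{lemma}\label{lem:mle}
With probability at least $1-\delta$, we have $\sum_{i\le t}V_{\mu_i}(\hat f_t-R^*)\le\beta'$ for both $t=m$ and $t=T$.
\end{lemma}

\begin{proof}
Fix $f$ with values in $[0,B]$. In round $i$, write $v=v_i(f)$ and $v^*=v_i(R^*)$, which both lie in $[-B,B]$. Define
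\[
\ell_i(f)=\frac12\log\frac{\sigma(y_iv^*)}{\sigma(y_iv)},\qquad
F_t(f)=\sum_{i\le t}\big(V_{\mu_i}(f-R^*)-16e^B\ell_i(f)\big).
\]
The mean of $e^{-\ell_i(f)}$ over the label is $H=\sqrt{\sigma(v)\sigma(v^*)}+\sqrt{\sigma(-v)\sigma(-v^*)}$. From $\sigma(z)+\sigma(-z)=1$ and $\sigma(z)=e^{z/2}/(2\cosh(z/2))$ we get
\[
1-H^2=\Big(\sqrt{\sigma(v)\sigma(-v^*)}-\sqrt{\sigma(-v)\sigma(v^*)}\Big)^2
=\frac{\sinh^2((v-v^*)/4)}{\cosh(v/2)\cosh(v^*/2)}\ge\frac{(v-v^*)^2}{16e^B},
\]
where the inequality uses $|\sinh z|\ge|z|$ and $\cosh z\le e^{|z|}$. Hence $H\le(1+H^2)/2\le1-(v-v^*)^2/(32e^B)$. The two actions are i.i.d.\ given $\cH_{i-1}$ and $x_i$, so
\begin{equation}\label{eq:var}
\tfrac12\,\E\big[(v-v^*)^2\,\big|\,\cH_{i-1}\big]=V_{\mu_i}(f-R^*).
\end{equation}
It follows that $\E[e^{-\ell_i(f)}|\cH_{i-1}]\le\exp(-V_{\mu_i}(f-R^*)/(16e^B))$, and so $\E\exp(F_t(f)/(16e^B))\le1$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $F_t(f)\le16e^B\log(2N_\cR(\rho)/\delta)$ for both values of $t$ and every $f$ in a smallest $\rho$-cover. Moving $f$ by at most $\rho$ moves $v$ by at most $2\rho$. This changes $\ell_i(f)$ by at most $\rho$, since $\log\sigma$ is $1$-Lipschitz. It changes \eqref{eq:var} by at most $4B\rho\le2e^B\rho$, since $|v-v^*|\le2B$. On this event, therefore, $F_t(f)\le\beta'$ for every $f\in\cR$. Take $f=\hat f_t$, for which $\sum_{i\le t}\ell_i(f)\le0$.
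\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rlhf}]
Work on the event of Lemma~\ref{lem:mle}, and let $w=D\sqrt{\beta'/m}$. The first $m$ terms of each sum and Definition~\ref{def:cov2} give functions $b_t:\cX\to\RR$ with $\|\hat f_t-b_t-R^*\|_\infty\le w$ for $t\in\{m,T\}$. Subtracting $b_t$ from $\hat f_t$ does not change its Gibbs policy. So again $\hat\pi\le e^{4\eta w}\pi_1$ and $\pi^*\le e^{2\eta w}\pi_1$, and \eqref{eq:onpolicy} holds. The last $n$ terms of the sum for $t=T$ give $V_{\pi_1}(\hat f_T-R^*)\le\beta'/n$. This proves \eqref{eq:main} with $\beta'$.

For the second statement, the definition of $\epsilon_c$ gives $18e^BT\epsilon_c\le9m/(4\eta^2D^2)$, so $\beta'=O(e^B\log(N_\cR(\epsilon_c)/\delta))$. The exponent in \eqref{eq:main} is then $O(1)$, and $\eta\beta'/n=O(\epsilon)$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[\citealt{hoeffding1963}]\label{lem:hoeffding}
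If $\xi$ has mean zero and takes values in an interval of length $B$, then $\E e^{\lambda\xi}\le e^{\lambda^2B^2/8}$ for all $\lambda\in\RR$.
\end{lemma}

\begin{lemma}[Gibbs Variational Principle; see \citealt{zhang2023}, Proposition~7.16]\label{lem:gibbs}
For bounded $f$, the policy $\pi_f$ maximizes $Q_f$.
\end{lemma}

\begin{proof}
By the definition of $\pi_f$, the function $f-\eta^{-1}\log(\pi_f/\pi_0)$ depends only on $x$. Hence $Q_f(\pi_f)-Q_f(\pi)=\eta^{-1}\E_{x\sim d_0}\KL(\pi(\cdot|x)\|\pi_f(\cdot|x))\ge0$.
\end{proof}

\end{document}
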